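\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}[1]{\medskip\noindent$\bullet$ {\bf #1}\par\smallskip}
\allowdisplaybreaks

\begin{document}
\title{On the Capacity of the Dirty Paper Channel with\\ Unknown Unimodal Fast Fading Dirt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dirty paper coding removes a known interference at no cost, provided that the gain of the interference is also known.
We study the real channel in which a zero-mean Gaussian state, known at the encoder, is multiplied by an i.i.d.\ fading process of finite variance that neither terminal observes.
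Rini and Shamai bounded its capacity to within a gap that grows with the distance of the fading from a Gaussian and is unbounded over the log-normal family.
We determine capacity to within $3.68$ bits for every unimodal fading distribution, at all signal and interference powers.
For a general distribution, the gap is at most $4.61$ bits plus its relative entropy from the set of unimodal densities.
For symmetric unimodal fading, a second pair of bounds has a gap that vanishes as the transmit power grows, and capacity is found to within half a bit at all powers if the mean is zero.
Finally, we fix any bounded unimodal density and let the signal-to-interference ratio $\rho$ tend to zero, keeping the signal-to-noise ratio at least one.
Capacity then has order $\rho^{1/3}$ if the fading has constant sign, and order $\rho^{1/3}/\log(1/\rho)$ otherwise.
\end{abstract}

\section{Introduction}

The Gel'fand-Pinsker (GP) channel \cite{GP} describes a link whose behavior depends on a state sequence that only the encoder sees in advance.
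A base station that has learned the signal of an interfering neighbor is a typical example.
When the state is simply added to the output of a Gaussian channel, Costa \cite{Costa} showed that it causes no loss of capacity.
In a wireless system, however, the interference reaches the receiver through a gain that may change too quickly to be tracked.

Several forms of this uncertainty have been studied.
A fading coefficient common to the input and the state is considered in \cite{ZKL}, an unknown interference phase in \cite{GS}, and a finite list of possible interference sequences in \cite{KELW}.
Rini and Shamai \cite{RS15} treat fast fading of the state alone, with and without fading knowledge at the receiver.
Their later papers deal with discrete states \cite{RS16} and with fading known at the receiver \cite{RS18}.
For a Gaussian state and fading unknown at both ends, the best result we are aware of is still the first main theorem of \cite{RS15}.
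Its gap is a constant plus the relative entropy between the fading and a Gaussian with the same mean and variance.
This is unbounded over the log-normal family, and \cite{RS15} points to the outer bound as the obstacle to a more general result.

In this paper we improve that theorem in three ways.
First, we derive new bounds whose gap is at most $3.68$ bits for all unimodal fading, the log-normal included.
For other distributions, the distance from a Gaussian is replaced by the distance from the whole class of unimodal densities.
Second, for symmetric unimodal fading we find the high-power capacity up to a vanishing term, and we obtain a gap of half a bit at all powers when the mean is zero.
Third, we consider strong interference, where capacity is small and an additive gap carries no information.
For each bounded unimodal density, and signal-to-noise ratio at least one, we determine capacity in this regime to within a factor that depends only on the density.

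Sec.~\ref{sec:model} defines the channel and recalls earlier results.
Sec.~\ref{sec:uni} gives the additive approximations and Sec.~\ref{sec:strong} treats strong interference.
Sec.~\ref{sec:conc} concludes, and the proofs are collected in the appendix.

\section{Dirty Paper Channel with Fading Dirt}
\label{sec:model}

The Dirty Paper Channel with Fast Fading Dirt (DPC-FFD) has output
\begin{equation}
Y_i=X_i+cA_iS_i+Z_i,\qquad i=1,\dots,n,
\label{eq:model}
\end{equation}
where $c>0$ and the input has power at most $P>0$.
The sequences $S^n,A^n,Z^n$ are i.i.d.\ and mutually independent, with $S_i,Z_i\sim\Nc(0,1)$.
The fading has distribution $P_A$, mean $\mu_A$ and variance one.
The encoder knows $S^n$ non-causally, and the decoder observes only $Y^n$.
We write $\log$ for the base-two logarithm, $D(\cdot\|\cdot)$ for relative entropy, $\gamma$ for Euler's constant, and
\[
\kappa=-\E[\log|S|]=\frac{\gamma+\ln2}{2\ln2}=0.9163\ldots
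\]

The fading is \emph{unimodal with mode $m$} if its distribution function is convex to the left of $m$ and concave to the right of $m$.
By Khinchine's theorem \cite[Ch.~1]{DJ}, this holds exactly when $A$ can be realized as
\begin{equation}
A=m+TV,\qquad V\text{ uniform on }(0,1)\text{ and independent of }T.
\label{eq:khin}
\end{equation}
It is \emph{symmetric unimodal} if it is also symmetric about $m$, in which case $m=\mu_A$.
Multiplying by a random sign, we may then take $V$ uniform on $(-1,1)$.

\begin{rem}{\bf The residual noise.}
For any real $m$ we have $Y=X+cmS+N_m$, where
\begin{equation}
N_m=c(A-m)S+Z.
\end{equation}
The encoder knows the term $cmS$.
Given $A$, the residual $N_m$ is Gaussian with mean zero and variance
\[
\Sigma_m^2=1+c^2(A-m)^2.
\]
Thus $N_m$ is a scale mixture of Gaussians, whatever the fading distribution.
\end{rem}

\subsection{Related Results}

\noindent\underline{\bf Gel'fand-Pinsker channel.}
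As in \cite{Costa,RS15}, we use the GP formula for real alphabets with a power constraint.

\begin{thm}{\bf Capacity of the GP channel \cite{GP}.}
The capacity of \eqref{eq:model} is
\begin{equation}
\Cc=\sup\ I(U;Y)-I(U;S),
\label{eq:GP}
\end{equation}
over all $P_{U|S}$ with $I(U;S)<\infty$ and all $X=x(U,S)$ with $\E[X^2]\le P$.
Here $(U,S)$ is independent of $(A,Z)$.
\end{thm}

Revealing the state to the receiver gives the standard bound
\begin{equation}
I(U;Y)-I(U;S)\le I(U;Y|S)\le I(X;Y|S).
\label{eq:genie}
\end{equation}

\noindent\underline{\bf Fading close to Gaussian.}
Let $h(A)=\frac12\log(2\pi e\alpha)$ with $0<\alpha\le1$.
The bounds stated in \cite[Sec.~III]{RS15} are
\begin{equation}
\frac12\log\Big(1+\frac{P}{1+c^2}\Big)\le\Cc\le\frac12\log\frac{P+1+c^2}{\alpha c^2}+\frac12,
\label{eq:old}
\end{equation}
with a gap of $\frac12\log(1/\alpha)+\frac12$.
The inner bound comes from Costa pre-coding against $c\mu_AS$.

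\begin{rem}{\bf The constant in \eqref{eq:old}.}
\label{rem:const}
The proof in \cite{RS15} evaluates $-\E[\ln|S|]$ as $\gamma/2$ instead of $(\gamma+\ln2)/2$.
The outer bound and the gap are valid once the additive $\frac12$ is replaced by $\kappa$, and no smaller constant makes that outer bound valid.
See App.~\ref{app:const}.
\end{rem}

\noindent\underline{\bf Non-Gaussian additive noise.}
Modulo-lattice pre-coding cancels a known interference for any noise distribution \cite{ESZ}, and we use its scalar form.
For discrete modulo-additive channels with causal state knowledge, Erez and Zamir \cite{EZ} showed that the encoder should apply the state-dependent shift that minimizes the noise entropy.
Zamir and Erez \cite{ZE} proved that a Gaussian input loses at most half a bit on a power-constrained channel whose additive noise is independent of the input.
Th.~\ref{th:sym} gives counterparts of these two results for the DPC-FFD, where the encoder is non-causal and its input can depend on the noise through $S$.

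\section{The Dirty Paper Channel with Unimodal Fading Dirt}
\label{sec:uni}

The bounds in \eqref{eq:old} measure the residual noise by its variance, which may be dominated by rare large values of the fading.
We instead separate the channel uses in which $\Sigma_m$ lies below the signal level from the others.
Define
\[
\tau^2=\frac{6P}{\pi e},\qquad \Ec_m=\{\Sigma_m\le\tau\},
\]
and
\begin{equation}
R_m=\Pb[\Ec_m]\Big(\frac12\log(12P)-h(N_m|\Ec_m)\Big),
\label{eq:Rm}
\end{equation}
with $R_m=0$ if $\Pb[\Ec_m]=0$.
The entropy in \eqref{eq:Rm} is that of an explicit scalar Gaussian mixture, so no optimization is involved.

\begin{thm}{\bf Outer bound and approximate capacity for the DPC-FFD.}
\label{th:main}
For every fading distribution, all $P,c>0$ and every real $m$,
\begin{equation}
R^{\rm IN}=R_m-1\ \le\ \Cc\ \le\ R^{\rm OUT}=R_m+\frac12\log\Big(1+\frac{\pi e}{6}\Big)+I(S;N_m).
\label{eq:main}
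\end{equation}
The gap $G=R^{\rm OUT}-R^{\rm IN}$, in bits per channel use, satisfies
\begin{enumerate}
\item[(i)] $G\le3.68$ if $A$ is unimodal with mode $m$;
\item[(ii)] $G\le2.68$ if $A$ is symmetric unimodal and $m=\mu_A$;
\item[(iii)] $G\le4.61+D(P_A\|q)$ for any $P_A$ and any unimodal density $q$ with mode $m$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:main}.
\end{IEEEproof}

The inner bound pre-codes against the mode of the fading and needs only causal knowledge of the state.
To interpret the rate, write
\[
R_m=\E\big[\log^+(\tau/\Sigma_m)\big]-\Pb[\Ec_m]\,I(\Sigma_m;N_m|\Ec_m).
\]
The first term is, up to a constant, the rate of a Gaussian channel whose random noise level $\Sigma_m$ is known at the receiver.
The second is the price of not knowing that level.

The choice $q=\Nc(\mu_A,1)$ in (iii) gives $D(P_A\|q)=\frac12\log(1/\alpha)$, which is the distribution-dependent part of the earlier gap.
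The next lemma settles the family left open in \cite{RS15}.
It also shows that both sides of \eqref{eq:old} had to be replaced.

\begin{lem}{\bf Gap for log-normal fading.}
\label{lem:logn}
Let $A=e^{\sigma W}/\sqrt{e^{2\sigma^2}-e^{\sigma^2}}$ with $W\sim\Nc(0,1)$ and $\sigma>0$.

\noindent$\bullet$ For all $P$ and $c$, Th.~\ref{th:main} determines capacity to within
\[
\min\Big\{3.68,\ 2.64+\frac12\log\Big(1+\frac{\pi^2}{8\sigma^2}\Big)\Big\}\ \text{bits}.
\]

\noindent$\bullet$ Over this family, each bound in \eqref{eq:old} can be arbitrarily far from capacity, even when $P=c^2$.
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:main}.
\end{IEEEproof}

Some condition on the fading is needed for $G$ to be bounded.
Let $A$ be uniform on $\{-1,1\}$ and $P=c^2$.
Then $\Cc\le\frac14\log(1+P)+O(1)$ even if the receiver knows the fading \cite[Th.~III.1]{RS18}.
On the other hand, our proof shows that $R^{\rm OUT}\ge I(X;Y|S)$, which is at least $\frac12\log(1+P)-1$ for a Gaussian input.

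When $\alpha$ is close to one, the corrected gap of Rem.~\ref{rem:const} is smaller than the constants in Th.~\ref{th:main}.
For symmetric unimodal fading, which includes the Gaussian and the uniform, one can do better by not revealing the state to the receiver.

\begin{thm}{\bf Vanishing gap and half-bit gap for symmetric unimodal fading.}
\label{th:sym}
Let $A$ be symmetric unimodal and let $N=N_{\mu_A}$. For all $P,c>0$,
\begin{equation}
0\le\Cc-\Big(\frac12\log(2\pi eP)-h(N)\Big)\le\frac12\log\frac{(\sqrt P+c|\mu_A|)^2+c^2+1}{P}.
\label{eq:vanish}
\end{equation}
If also $\mu_A=0$, then for $X_G\sim\Nc(0,P)$ independent of $(A,S,Z)$,
\begin{equation}
I(X_G;X_G+N)\le\Cc\le I(X_G;X_G+N)+\frac12.
\label{eq:half}
\end{equation}
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:sym}.
\end{IEEEproof}

For this class, \eqref{eq:vanish} gives $\Cc=\frac12\log(2\pi eP)-h(N)+o(1)$ as $P\to\infty$ with $c$ and $P_A$ fixed.
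The inner bound in \eqref{eq:old} therefore falls short, in the limit, by exactly $D(P_N\|\Nc(0,1+c^2))$.

\section{The Dirty Paper Channel with Strong Fading Dirt}
\label{sec:strong}

We next let $c^2$ be much larger than $P$.
The inner bound in \eqref{eq:old} is then at most of order $P/c^2$, while the outer bound stays above a positive constant.
For bounded unimodal densities, neither has the right order.

\begin{thm}{\bf Order of the capacity in the ``strong dirt'' regime.}
\label{th:strong}
Let $A$ have a bounded unimodal density.
There are constants $k,K,\ep_0>0$, depending only on $P_A$, with the following property.
If $P\ge1$ and $\ep=(P/c^2)^{1/3}\le\ep_0$, then
\begin{align}
k\,\ep\le\ &\Cc\le K\ep &&\text{if }\Pb[A>0]\in\{0,1\},\label{eq:onesign}\\
\frac{k\,\ep}{\ln(1/\ep)}\le\ &\Cc\le\frac{K\ep}{\ln(1/\ep)} &&\text{if }0<\Pb[A>0]<1.\label{eq:twosign}
\end{align}
Under the same conditions, the capacity without state knowledge at the encoder is at most $K\ep^{3/2}\ln(1/\ep)$.
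\end{thm}
\begin{IEEEproof}
See App.~\ref{app:strong}.
\end{IEEEproof}

For fixed $P\ge1$ and $c\to\infty$, capacity thus has order $c^{-2/3}$ under Rayleigh, exponential or log-normal fading.
It has order $c^{-2/3}/\log c$ under Gaussian fading of any fixed mean.
In each case, state knowledge multiplies capacity by a factor that tends to infinity.

The cube root has a simple origin.
The encoder transmits only when $|S|$ is of order $\ep$ or less, using an amplitude of order $c\ep$ that overcomes the interference.
This costs a power of order $\ep(c\ep)^2=P$.
The receiver can confuse these channel uses with those in which $A$, rather than $S$, is small, and this causes the logarithmic loss.
When the fading has constant sign, the encoder can predict the sign of almost every output that it does not control.
It then avoids the loss by coding as for a memory with defective cells \cite{KT,HE}.

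\section{Conclusion}
\label{sec:conc}

For the dirty paper channel with fast fading dirt unknown at both ends, unimodality of the fading is enough to determine capacity to within an absolute constant.
If the fading is also symmetric, the gap vanishes at high power.
For bounded unimodal densities and $P\ge1$, the order of the capacity under strong interference depends on whether the fading changes sign.
We have not obtained an absolute gap for arbitrary multimodal fading, and our results do not address fading known at the receiver.

\appendix

\subsection{Proof of Th.~\ref{th:main} and Lem.~\ref{lem:logn}}
\label{app:main}

We omit the subscript $m$ from $N,\Sigma,\Ec$ and write $p=\Pb[\Ec]$.

\pt{Capacity outer bound}

Giving the receiver both $S$ and the true noise level would nearly reveal the interference.
We give it a resampled noise level instead.
Let $J_0=\max\{\Sigma,\tau\}$, and generate $J$ from $N$ through the kernel $P_{J_0|N}$, using fresh randomness.
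Then $(N,J)$ has the same law as $(N,J_0)$, the chain $S-N-J$ is Markov, and $X$ is independent of $(N,J)$ given $S$.
Hence
\begin{align}
I(X;Y|S)&\le I(X;X+N|S,J)\nonumber\\
&=h(X+N|S,J)-h(N|J)+I(S;N|J)\nonumber\\
&\le h(X+N|S,J)-h(N|J)+I(S;N),
\label{eq:a1}
\end{align}
where the last step uses the Markov chain.

The event $\{J_0=\tau\}$ is $\Ec$.
Given $J_0=j>\tau$, the noise is $\Nc(0,j^2)$.
Since $2\pi e\tau^2=12P$, it follows that
\begin{equation}
h(N|J)=p\,h(N|\Ec)+\E\Big[\frac12\log(2\pi eJ^2)\,\one\{J>\tau\}\Big]
=\E\Big[\frac12\log(2\pi eJ^2)\Big]-R_m.
\label{eq:a2}
\end{equation}
Given $(S,J)$, the variables $X$ and $N$ are independent, so their variances add.
The Gaussian entropy bound and Jensen's inequality give
\begin{align}
h(X+N|S,J)&\le\E\Big[\frac12\log\big(2\pi e\,\E[X^2+N^2|S,J]\big)\Big]\nonumber\\
&\le\E\Big[\frac12\log(2\pi eJ^2)\Big]+\frac12\log\E\Big[\frac{X^2+N^2}{J^2}\Big].
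\label{eq:a3}
\end{align}
Here $\E[X^2/J^2]\le P/\tau^2=\pi e/6$ and $\E[N^2/J^2]=\E[\Sigma^2/J_0^2]\le1$.
Combining \eqref{eq:genie} with \eqref{eq:a1}--\eqref{eq:a3} proves the outer bound.

\pt{Capacity inner bound}

We use the scalar scheme of \cite{ESZ}.
Let $\Delta=\sqrt{12P}$ and let $\langle\cdot\rangle$ denote reduction modulo $\Delta$ to $[-\Delta/2,\Delta/2)$.
Take $U$ uniform on this interval and independent of $S$, and let $X=\langle U-cmS\rangle$.
Then $\E[X^2]=P$ and $\langle Y\rangle=\langle U+N\rangle$, so
\[
\Cc\ge\log\Delta-h(\langle N\rangle).
\]
Conditioning on the indicator of $\Ec$ lowers entropy by at most one bit, and reduction modulo $\Delta$ does not increase entropy.
Therefore
\[
h(\langle N\rangle)\le1+p\,h(N|\Ec)+(1-p)\log\Delta,
\]
which gives $\Cc\ge R_m-1$.

\pt{Gap between inner and outer bound}

We have $\frac12\log(1+\pi e/6)<0.639$, so data processing gives
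\begin{equation}
G\le1.639+I(S;(A-m)S).
\label{eq:a4}
\end{equation}

In cases (i) and (ii), use \eqref{eq:khin}.
Since $T$ is independent of $(V,S)$,
\[
I(S;(A-m)S)\le I(S;VS)=h(VS)-h(V)+\kappa.
\]
In both cases $\E|VS|=1/\sqrt{2\pi}$.
The Laplace density maximizes entropy for a given first absolute moment, so $h(VS)\le\log(e\sqrt{2/\pi})<1.117$.
Also $h(V)=0$ in case (i) and $h(V)=1$ in case (ii).
With $\kappa<0.917$, this proves (i) and (ii).

For (iii), assume that $D=D(P_A\|q)$ is finite.
Let $Q$ be the joint law of $(A,T)$ in the representation \eqref{eq:khin} of the density $q$, and note that $T\ne0$ almost surely under $Q$.
Generate $T$ from the true fading through $Q_{T|A}$, independently of $S$, and put $V=(A-m)/T$.
Then $D(P_{A,T}\|Q)=D$, and in particular $V\in(0,1)$ almost surely.
Under $Q$ the variable $V$ is uniform given $T$, so the chain rule for relative entropy gives $-h(V|T)\le D$.
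Consequently
\[
I(S;(A-m)S)\le I(S;VS|T)=h(VS|T)-h(V|T)+\kappa\le\frac12\log(2\pi e)+D+\kappa.
\]
Since $\frac12\log(2\pi e)<2.048$, (iii) follows from \eqref{eq:a4}.

\pt{Log-normal fading}

The log-normal density is unimodal, so (i) applies.
Alternatively, take $m=0$.
The variance of $\ln|S|$ is $\pi^2/8$, and hence
\[
I(S;AS)=1+I\big(\ln|S|;\ln|S|+\sigma W\big)\le1+\frac12\log\Big(1+\frac{\pi^2}{8\sigma^2}\Big).
\]
Together with \eqref{eq:a4}, this proves the first claim of Lem.~\ref{lem:logn}.

For the second, fix $P=c^2\ge2$, so that $\tau>1$, and let $\sigma\to\infty$.
Then $A\to0$ in probability.
With $m=0$ we get $p\to1$ and, by bounded convergence, $\E[N^2|\Ec]\to1$.
Thus $\liminf\Cc\ge\frac12\log(6P/(\pi e))-1$, which is large when $P$ is large.
The inner bound in \eqref{eq:old} is at most $\frac12$.
Moreover $\alpha=\sigma^2/(e^{2\sigma^2}-e^{\sigma^2})\to0$, so the outer bound in \eqref{eq:old} diverges, while $\Cc\le\frac12\log(1+P)$.

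\subsection{Proof of Th.~\ref{th:sym}}
\label{app:sym}

Information is measured in nats in this proof.

\pt{Capacity outer bound}

We first show that $h(Y|U)\ge h(N|U)$, by a majorization argument of the kind used in \cite{WM}.
Given $S=s$, the noise $N$ is a mixture of centered uniform variables plus an independent Gaussian.
Its density $n_s$ is therefore even, non-increasing on $[0,\infty)$ and less than one.
Given $U=u$, the densities of $Y$ and $N$ are
\[
p_u(y)=\int n_s\big(y-x(u,s)-c\mu_As\big)\,P_{S|U}(ds|u),\qquad
q_u(y)=\int n_s(y)\,P_{S|U}(ds|u).
\]
Fix $\lambda>0$ and let $2l$ be the Lebesgue measure of $\{p_u>\lambda\}$.
A translate of $n_s$ gives this set no more mass than $n_s$ gives $[-l,l]$.
Hence
\[
\int(p_u-\lambda)^+\le\int_{-l}^{l}(q_u-\lambda)\le\int(q_u-\lambda)^+.
\]
For $0\le z\le1$ we have $z-z\ln z=\int_0^1\min\{z,\lambda\}\,d\lambda/\lambda$.
Any density $p\le1$ therefore has entropy
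\[
-1+\int_0^1\Big(1-\int(p-\lambda)^+\Big)\frac{d\lambda}{\lambda}.
\]
So $p_u$ has at least the entropy of $q_u$, as claimed.

Since $U-S-N$ is Markov, $I(U;S)\ge I(U;N)$.
We conclude that
\begin{equation}
I(U;Y)-I(U;S)\le h(Y)-h(N|U)-I(U;N)=h(Y)-h(N).
\label{eq:b1}
\end{equation}

\pt{Capacity inner bound}

Take $X=X_G$ and $U=X_G+c\mu_AS$, so that $Y=U+N$. Then
\begin{equation}
\Cc\ge h(U|S)-h(U|Y)=h(X_G)-h(N|Y)\ge h(X_G)-h(N).
\label{eq:b2}
\end{equation}
When $\mu_A=0$, the same assignment achieves $I(X_G;X_G+N)$.

\pt{Gap between inner and outer bound}

The noise $N$ has conditional mean zero given $(X,S)$, so $\E[Y^2]\le(\sqrt P+c|\mu_A|)^2+c^2+1$.
With \eqref{eq:b1} and \eqref{eq:b2}, this proves \eqref{eq:vanish}.

Now let $\mu_A=0$.
The density of $N+\sqrt2X_G$ can be written as $e^{-\Psi(y^2)}$, where
\[
\Psi(t)=-\ln\E\Bigg[\frac{\exp\big(-t/(2\Sigma_0^2+4P)\big)}{\sqrt{2\pi(\Sigma_0^2+2P)}}\Bigg].
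\]
A mixture of exponentials is log-convex, so $\Psi$ is concave.
Differentiation gives $0\le\Psi'\le1/(4P)$.
The pairs $(X,N)$ and $(X,-N)$ have the same law.
Bounding entropy by cross-entropy, and then averaging over the two signs, we obtain
\[
h(Y)\le\E\big[\Psi((X+N)^2)\big]\le\E\big[\Psi(X^2+N^2)\big]\le\E\big[\Psi(N^2)\big]+\frac14.
\]
Given $A$, both $N$ and $N+X_G$ are centered Gaussians, and the latter has the larger variance.
Since $\Psi$ is non-decreasing,
\[
\E\big[\Psi(N^2)\big]\le\E\big[\Psi((N+X_G)^2)\big]=h(N+X_G)+D\big(P_{N+X_G}\|P_{N+\sqrt2X_G}\big).
\]
By data processing, the last term is at most $D(\Nc(0,P)\|\Nc(0,2P))=\frac12\ln2-\frac14$.
Thus $h(Y)\le h(N+X_G)+\frac12\ln2$, and \eqref{eq:b1} gives \eqref{eq:half}.

\subsection{Proof of Th.~\ref{th:strong}}
\label{app:strong}

We again use nats, and write $\E[\,\cdot\,;B]$ for an expectation restricted to the event $B$.
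Let $f\le M$ be the density of $A$ and let $L=\ln(1/\ep)$.
The positive constants $k,K$ depend only on $P_A$ and may change from line to line.
We take $\ep$ small enough in terms of $P_A$.
After division by $c$, the channel is
\[
Y=X+AS+\delta Z,\qquad \E[X^2]\le\ep^3,\qquad \delta=1/c\le\ep^{3/2},
\]
where the last inequality uses $P\ge1$.

\pt{Capacity outer bound of order $\ep$}

Removing $\delta Z$ can only increase $I(U;Y)$, so in both outer bounds we take $Y=X+AS$.
Let $\zeta(s)=\E[X^2|S=s]^{1/2}$, so that $\E[\zeta(S)^2]\le\ep^3$.

In \eqref{eq:khin}, we have $\E[1/|T|]=f(m^+)+f(m^-)\le2M$.
With $\xi=X/(TS)$,
\[
I(X;Y|S)\le I(X;Y|S,T)=h(\xi+V|S,T).
\]
Condition on $(S,T)$.
Then $\xi$ is independent of $V$ and has second moment $\nu^2$, where $\nu=\zeta(S)/|TS|$.
Let $\ell(y)$ be the distance from $y$ to $[0,1]$.
Integration over $V$ gives $\E[\ell(\xi+V)]\le\min\{\nu^2/2,\nu\}$.
Cross-entropy with the density $e^{-\ell(y)/\nu}/(1+2\nu)$ then gives
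\[
h(\xi+V)\le\ln(1+2\nu)+\min\{\nu/2,1\}\le3\min\{\nu,\sqrt\nu\},
\]
and this bound is trivially true if $\nu=0$.
Averaging over $(S,T)$, we find for any $t>0$ that
\begin{equation}
I(X;Y|S)\le K\,\E\Big[\frac{\zeta(S)}{|S|};|S|>t\Big]+K\,\E\Big[\sqrt{\frac{\zeta(S)}{|S|}};|S|\le t\Big].
\label{eq:c1}
\end{equation}
Take $t=\ep$.
By H\"older's inequality, the two expectations are at most
\[
\ep^{3/2}\,\E\big[S^{-2};|S|>\ep\big]^{1/2}\le K\ep
\qquad\text{and}\qquad
\ep^{3/4}\,\E\big[|S|^{-2/3};|S|\le\ep\big]^{3/4}\le K\ep.
\]
By \eqref{eq:genie}, this proves the upper bound in \eqref{eq:onesign}.

Without state knowledge, $X$ is independent of $S$.
Then $I(X;Y)\le I(X;Y|S)$ and $\zeta\le\ep^{3/2}$ everywhere.
Taking $t=\ep^{3/2}$ in \eqref{eq:c1} gives the bound $K\ep^{3/2}L$ stated at the end of the theorem.

\pt{Capacity outer bound of order $\ep/L$}

Suppose that $A$ takes both signs.
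By unimodality, $f\ge f_0$ on $[-a_0,a_0]$ for some $f_0,a_0>0$.
Fix an assignment in \eqref{eq:GP}, let $R=I(U;Y)-I(U;S)$, and define
\[
v(u,s)=\frac{dP_{U,S}}{d(P_U\times P_S)}(u,s),\qquad w(u,y)=\frac{p(y|u)}{p(y)},\qquad p(y)=\E[p(y|U)].
\]
Set $w=1$ wherever $p(y)$ is zero or infinite.
Then $\E[w(U,y)]=1$ for every $y$, and $R=\E[\ln w(U,Y)]-\E[\ln v(U,S)]$.

\emph{Step 1: clipping the likelihood ratio.}
Given $(U,S)$, the density of $Y$ is at most $M/|S|$.
Data processing for the convex function $z^{5/4}$, followed by the Cauchy--Schwarz inequality, gives
\[
\E\big[w(U,Y)^{1/4}\big]\le\E\Big[\Big(\frac{M}{|S|\,p(Y)}\Big)^{1/4}\Big]
\le\Big(\E\big[\sqrt{M/|S|}\,\big]\int\sqrt{p(y)}\,dy\Big)^{1/2}\le K.
\]
The last step uses $\int\sqrt p\le\sqrt{\pi(1+\E[Y^2])}$.
Let $g$ be $\sqrt w$ clipped to the interval $[\ep^4,\ep^{-4}]$.
Then $\ln w\le2\ln g+4\ep^2w^{1/4}$, and therefore
\begin{equation}
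I(U;Y)\le2\,\E[\ln g(U,Y)]+K\ep^2,\qquad |\ln g|\le4L,\qquad \E[g(U,y)^2]\le1+\ep^8\ \text{ for all }y.
\label{eq:c2}
\end{equation}

\emph{Step 2: confining the input to a window.}
Let $r=\ep^{1/3}$ and define
\[
X'=X\,\one\{|S|\le r^2,\ |X|\le r/2\},\qquad Y'=AS+X'\,\one\{|A|\le1/(2r)\}.
\]
A unimodal function with values in $[0,M]$ has variation at most $2M$.
Its $L^1$ distance from its translate by $t$ is thus at most $2M|t|$.
Apply this to $f$, conditionally on $(U,S)$, when $|S|>r^2$.
When $|S|\le r^2$, bound the probability that $Y\ne Y'$ instead.
The total variation distance between the laws of $(U,Y)$ and $(U,Y')$ is then at most
\[
M\,\E\Big[\frac{|X|}{|S|};|S|>r^2\Big]+\Pb\Big[|X|>\frac r2\Big]+\Pb\big[|S|\le r^2\big]\,\Pb\Big[|A|>\frac1{2r}\Big]
\le K\Big(\frac{\ep^{3/2}}{r}+\frac{\ep^3}{r^2}+r^4\Big)\le K\ep^{7/6},
\]
by the Cauchy--Schwarz and Chebyshev inequalities.
Combining this with \eqref{eq:c2},
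\begin{equation}
R\le2\,\E\Big[\ln\frac{g(U,Y')}{\sqrt{v(U,S)}}\Big]+K\ep^{7/6}L.
\label{eq:c3}
\end{equation}

\emph{Step 3: separating a gain and a loss.}
Let $\widetilde\E$ denote expectation when $U,S,A$ are independent with their original marginals.
We keep $X'$ and $Y'$ as the same functions of these variables.
Averaging over $A$ only, put
\[
\bar g(u,s)=\E_A[g(u,As)],\qquad d(u,s)=\E_A[g(u,Y')]-\bar g(u,s),
\]
and let $\mathcal V=\widetilde\E\big[(g(U,AS)-\bar g(U,S))^2\big]$.
By \eqref{eq:c2}, $\widetilde\E[\bar g^2]\le1+\ep^8-\mathcal V$.
Apply $\ln z\le z-1$ in \eqref{eq:c3}, and then use $2\sqrt v\,\bar g\le v+\bar g^2$ and $\widetilde\E[v]=1$.
This gives
\begin{equation}
R\le2\,\widetilde\E\big[\sqrt v\,(\bar g+d)\big]-2+K\ep^{7/6}L
\le2\,\widetilde\E\big[\sqrt v\,d\big]-\mathcal V+K\ep^{7/6}L.
\label{eq:c4}
\end{equation}

\emph{Step 4: comparing the gain with the loss.}
On $[-r,r]$, let $\varphi_u$ be $g(u,\cdot)$ minus its average over that interval, and let $\varphi_u=0$ elsewhere.
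Put $\Phi^2=\E[\|\varphi_U\|_2^2]$.
If $|s|\ge r/a_0$, the density of $As$ is at least $f_0/|s|$ on $[-r,r]$.
The variance of $g(u,As)$ is then at least $f_0\|\varphi_u\|_2^2/|s|$.
Hence
\begin{equation}
\mathcal V\ge f_0\Phi^2\,\E\big[|S|^{-1};|S|\ge r/a_0\big]\ge kL\Phi^2.
\label{eq:c5}
\end{equation}

Let $\tilde f(a)=f(a)\one\{|a|\le1/(2r)\}$, and let $x'$ be the value of $X'$ at $(u,s)$.
Whenever $Y'\ne AS$, both values lie in $[-r,r]$.
The subtracted average therefore cancels, and
\[
d(u,s)=\int\varphi_u(sa)\big(\tilde f(a-x'/s)-\tilde f(a)\big)\,da.
\]
The function $\tilde f$ is unimodal, bounded by $M$, and has integral at most one.
So $\|\tilde f(\cdot-t)-\tilde f\|_2^2\le M\min\{2,2M|t|\}$, and the Cauchy--Schwarz inequality gives
\[
|d(u,s)|\le K\|\varphi_u\|_2\,\frac{\sqrt{\min\{|s|,|x(u,s)|\}}}{|s|}.
\]
For each fixed $s$, apply the Cauchy--Schwarz inequality in $u$, noting that $v(u,s)P_U(du)=P_{U|S}(du|s)$.
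We obtain
\begin{align}
\widetilde\E\big[\sqrt v\,|d|\big]&\le K\Phi\,\E\Big[\frac{\sqrt{\min\{|S|,\zeta(S)\}}}{|S|}\Big]\nonumber\\
&\le K\Phi\Big(\E\big[|S|^{-1/2};|S|\le\ep\big]+\ep^{3/4}\,\E\big[|S|^{-4/3};|S|>\ep\big]^{3/4}\Big)\le K\Phi\sqrt\ep,
\label{eq:c6}
\end{align}
where the second step uses H\"older's inequality.
Substituting \eqref{eq:c5} and \eqref{eq:c6} in \eqref{eq:c4} and maximizing over $\Phi$,
\[
R\le K\Phi\sqrt\ep-kL\Phi^2+K\ep^{7/6}L\le K\ep/L.
\]
This is the upper bound in \eqref{eq:twosign}.

\pt{Capacity inner bound}

We restore the noise $\delta Z$.
Choose $b\ge1$ with $\Pb[|A|+|Z|<b]\ge3/4$.
Let $\Fc=\{|S|\le\ep/(4b^2)\}$ and $\beta=\Pb[\Fc]$, so that $k\ep\le\beta\le\ep/(4b^2)$.
Any input that vanishes off $\Fc$ and satisfies $|X|\le2b\ep$ meets the power constraint.
Since $\delta\le\ep$,
\begin{equation}
\Pb\big[|AS+\delta Z|<b\ep\ \big|\ \Fc\big]\ge3/4.
\label{eq:c7}
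\end{equation}
We also use the bound $\Pb[|AS|\le y]\le\E[\min\{1,y/|A|\}]$.
As $f$ is bounded, the right side is at most $Ky\ln(e/y)$ for $y\le1$, and at most $Ky^{3/4}$ for all $y>0$.

For \eqref{eq:twosign}, let $U$ be uniform on $\{0,1\}$ and independent of $S$, and let $X=2b\ep U\one_{\Fc}$.
Put $q_u=\Pb[|Y|<b\ep\,|\,U=u]$.
By \eqref{eq:c7}, $q_0-q_1\ge\beta/2$.
Given $A$, adding $\delta Z$ only increases the variance of a centered Gaussian, so $q_0\le\Pb[|AS|\le b\ep]\le K\ep L$.
Pinsker's inequality, applied to the posterior of $U$ given $\{|Y|<b\ep\}$, yields
\[
\Cc\ge I(U;Y)\ge\frac{(q_0-q_1)^2}{4(q_0+q_1)}\ge\frac{k\ep}{L}.
\]

For \eqref{eq:onesign}, we may assume $A>0$, since otherwise we can change the signs of $A$ and $S$.
Let $U$ take values in $\{-1,1\}$.
For states in $\Fc$ let it be a fair coin, and for all other states let it equal the sign of $S$ with probability $3/4$.
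Send $X=2b\ep U\one_{\Fc}$.
Let $\eta=\ln2-h_2(1/4)>0$, where $h_2$ is the binary entropy.
The variable $U$ is uniform, and $I(U;S)=(1-\beta)\eta$.

Off $\Fc$, the output has the sign of $S$ unless $|AS|\le\delta|Z|$.
That event has probability at most $K\delta^{3/4}\le K\ep^{9/8}$.
Together with \eqref{eq:c7}, this gives
\[
\Pb[\operatorname{sign}(Y)\ne U]\le1/4+K\ep^{9/8}.
\]
By Fano's inequality, $I(U;Y)\ge\eta-K\ep^{9/8}$.
Therefore $\Cc\ge\beta\eta-K\ep^{9/8}\ge k\ep$, which completes the proof.

\subsection{Proof of Rem.~\ref{rem:const}}
\label{app:const}

Let $N=N_{\mu_A}$.
As in \cite{RS15}, we use \eqref{eq:genie} and $h(Y|S)\le\frac12\log(2\pi e(P+1+c^2))$.
The entropy power inequality and the convexity of $t\mapsto\log(1+2^t)$ give
\[
h(N|S)\ge\E\Big[\frac12\log\big(2\pi e(1+\alpha c^2S^2)\big)\Big]\ge\frac12\log\big(2\pi e(1+2^{-2\kappa}\alpha c^2)\big).
\]
Hence
\[
\Cc\le\frac12\log\frac{P+1+c^2}{1+2^{-2\kappa}\alpha c^2}.
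\]
This implies the outer bound in \eqref{eq:old} with constant $\kappa$.
It exceeds the inner bound in \eqref{eq:old} by at most $\frac12\log(1/\alpha)+\kappa$.

To see that $\kappa$ is needed, let $A\sim\Nc(\mu_A,1)$, so that $\alpha=1$, and use the assignment in \eqref{eq:b2}.
Bound $h(N|Y)$ by the cross-entropy with a centered Gaussian of variance $1+(Y/\mu_A)^2$.
The law of $(X_G,S,N)$ does not depend on $\mu_A$, and $Y/\mu_A=cS+(X_G+N)/\mu_A\to cS$ as $\mu_A\to\infty$.
By dominated convergence,
\[
\liminf_{\mu_A\to\infty}\Cc\ge\frac12\log\frac{P}{c^2}-\E\Big[\frac12\log(c^{-2}+S^2)\Big].
\]
With $P=c^4$ and $c\to\infty$, the right side equals $\frac12\log\frac{P+1+c^2}{c^2}+\kappa-o(1)$.

\end{document}
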